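# A short proof of the error bound for truncated Householder QR factorization in mixed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The later steps of a truncated Householder QR factorization act on trailing submatrices of decreasing norm and can be run in low precision. Buttari, Mary, and Pacteau justified this with an error bound in which each unit roundoff is weighted by the norm of a trailing submatrix. We give a short, self-contained proof of their bound in the same setting: the standard floating-point model, transformations applied one at a time, and unit roundoffs that are small relative to the dimensions. The proof rests on a one-step recurrence for the residual. It needs neither the backward stability of the factorization nor a comparison of the computed $Q$ factor with an orthogonal matrix, and it drops no higher-order terms. If each transformation uses the same summation order for all columns, the recurrence also gives a sharper bound, with no square-root factors and with spectral norms of the computed trailing submatrices in the rounding terms.

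**Key words.** Rounding error analysis, mixed precision, Householder QR factorization, low-rank approximation

**MSC codes.** 65G50, 65F55, 65F25

## 1. Introduction

Stopping a pivoted QR factorization of $A\in\mathbb R^{m\times n}$ after $k$ steps is a standard way to obtain an approximation of rank at most $k$. As the factorization advances, the part of the matrix still to be reduced becomes smaller in norm, so fewer digits are needed to process it. Buttari, Mary, and Pacteau [2] therefore perform $k^1$ steps with unit roundoff $u^1$, then $k^2$ steps with a larger unit roundoff $u^2$, and so on up to $u^p$. Their main result [2, Theorem 3.3] is

$$
\Big\|A-\sum_{i=1}^p\widehat Q_i\widehat R_i\Big\|_F\le \|A^{p+1}\|_F+\sum_{i=1}^p\sqrt{k^i}\,\tilde\gamma^i_{mk^i}\|A^i\|_F. \tag{1.1}
$$

Here $\widehat Q_i$ and $\widehat R_i$ are the blocks of the computed factors associated with precision $i$, and $A^i$ is the trailing submatrix when that precision takes over. The matrix $A^{p+1}$ is the discarded part, and $\tilde\gamma^i_{mk^i}$ is of order $mk^iu^i$. The roundoffs are assumed small, and terms of second order in them are neglected.

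The proof in [2] follows the classical route of Higham [4, Chapter 19]. The bound for one transformation is extended to a backward error bound for a sequence of transformations, then to a sequence in several precisions, and then to the truncated factorization. A separate forward error bound compares each $\widehat Q_i$ with a block of an exactly orthogonal matrix. The two analyses are finally combined column by column.

These intermediate results can be avoided. The factorization runs forward through the transformations, and the formation of $\widehat Q$ runs backward through the same ones. When the equations for one step of each are subtracted, the new row of $\widehat R$ cancels. Up to the rounding errors of that step, what remains is an orthogonal image of the residual of the next trailing submatrix. The paper is built on this observation.

1. In section 2 we derive the classical bound for a single transformation from the floating-point model, so that no error analysis has to be imported.
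2. In section 3 we prove the residual recurrence and deduce (1.1), with explicit constants that do not grow with $p$ and with all higher-order terms retained. The conversions between precisions are included.
3. In section 4, which is not needed for (1.1), we assume that each transformation uses one summation order for all columns. For small roundoffs, the recurrence then shows that the factors $\sqrt{k^i}$ can be removed and that the rounding terms need only the spectral norms of the computed trailing submatrices.

The bound (1.1), and the insight that errors in precision $i$ involve only $A^i$, are due to [2]. Induction on the trailing submatrix is familiar from the error analysis of LU factorization [3, section 3.3]; here it is applied to the factorization and the formation of $\widehat Q$ together. Yang, Fox, and Sanders [6] and Benner *et al.* [1] analyze other mixed-precision Householder factorizations, in which precisions are mixed within a transformation or a block of transformations. Both take the classical route.

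## 2. Background

We keep close to the notation of [2]. Superscripts on $u$, $k$, $K$, $\gamma$, $\delta$, and $A$ index precisions, and the subscript $t$ indexes steps. Hats distinguish computed quantities from exact ones when both occur. Absolute values of vectors are taken entrywise, and empty matrices have norm zero.

### 2.1. Floating-point arithmetic

We work in the standard model [4, section 2.2]. Every arithmetic operation, square root, or conversion in precision $u$ has relative error at most $u$; overflow and underflow are thus excluded. For $au<1$ let $\gamma_a=au/(1-au)$, and let $\tilde\gamma_a$ stand for $\gamma_{\eta a}$ with $\eta$ an absolute constant.

As a relative error counter (compare [4, section 3.4]), we write $\langle a\rangle$ for any number in $[(1-u)^a,(1-u)^{-a}]$. One rounding contributes a factor $\langle1\rangle$. Counters add in products and quotients, are halved by square roots, and combine by their maximum in exact sums of terms of equal sign. For $a\ge1$, Bernoulli's inequality gives $|\langle a\rangle-1|\le\gamma_a$.

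### 2.2. Householder transformations

For a nonzero $x\in\mathbb R^d$ with $d\le m$, and with $\operatorname{sign}(0)=1$, set

$$
\beta=-\operatorname{sign}(x_1)\|x\|_2,\qquad \alpha=x_1-\beta,\qquad \tau=-\alpha/\beta,\qquad v=(1,x_2/\alpha,\dots,x_d/\alpha)^T. \tag{2.1}
$$

Then $\tau\|v\|_2^2=2$, the matrix $H=I-\tau vv^T$ is symmetric and orthogonal, and $Hx=\beta e_1$. Any other vector $y$ is transformed by

$$
z=Hy=y-v\big(\tau(v^Ty)\big). \tag{2.2}
$$

For $x=0$ we take $H=I$ and $\beta=0$. The following estimate goes back to Wilkinson [5]; the argument is that of [4, Lemmas 19.1 and 19.2].

**Lemma 2.1** (one transformation). *Suppose that $(3m+20)u<1$ and let $\delta=3\gamma_{3m+20}$. If $x$ and $y$ are rounded to precision $u$, and (2.1) and (2.2) are evaluated in that precision with sums in any order, then*

$$
\|\widehat\beta e_1-Hx\|_2\le\delta\|x\|_2,\qquad \|\widehat z-Hy\|_2\le\delta\|y\|_2. \tag{2.3}
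$$

*Proof.* The case $x=0$ is immediate. Otherwise, every sum in (2.1) has terms of equal sign, so

$$
\widehat\beta=\beta\langle d/2+2\rangle,\quad \widehat\alpha=\alpha\langle d/2+3\rangle,\quad \widehat\tau=\tau\langle d+6\rangle,\quad \widehat v_l=v_l\langle d/2+5\rangle. \tag{2.4}
$$

This gives the first bound. In (2.2), each product $\tau v_lv_jy_j$ undergoes at most $d+4$ further roundings, and therefore

$$
\widehat z_l=y_l\langle2\rangle-\sum_j\tau v_lv_jy_j\langle3d+20\rangle.
$$

Thus $|\widehat z-Hy|\le\gamma_{3m+20}\,(|y|+\tau|v||v|^T|y|)$, and the second bound follows from $\tau\|v\|_2^2=2$. ∎

## 3. Error analysis

Let $K^i=k^1+\dots+k^i$, with $K^0=0$ and $K^p=k\le\min(m,n)$. Unused precisions are omitted, so $k^i\ge1$. *Stage* $i$ consists of the steps $K^{i-1}<t\le K^i$, whose transformations are computed and applied, one at a time, in precision $u^i$.

We assume $(3m+20)u^p<1$ and $u^{i+1}\ge2u^i$. The latter is automatic for binary formats of increasing unit roundoff; see also the remark that closes this section. Put $\delta^i=3\gamma^i_{3m+20}$, write $\delta_t=\delta^i$ for $t$ in stage $i$, and let

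$$
g=\prod_{t=1}^k(1+\delta_t).
$$

The columns of $A$ are taken in their final order, which covers every column pivoting strategy.

The factorization starts from $B_0=A$. Step $t$ takes the transformation $H_t$, of order $m-t+1$, defined by column $t$ of $B_{t-1}$. It replaces that column by $\widehat\beta e_1$ and transforms the later columns; the earlier ones are already zero. The first row of the computed result is row $t$ of $\widehat R\in\mathbb R^{k\times n}$, and the remaining rows form $B_t$:

$$
\begin{bmatrix}r_t^T\\ B_t\end{bmatrix}=H_tB_{t-1}+E_t,\qquad t=1,\dots,k. \tag{3.1}
$$

As in [2, 4], $\widehat Q\in\mathbb R^{m\times k}$ is formed by applying the stored transformations, last to first, to the leading $k$ columns of the identity. Just before $H_t$ is applied, the computed array has the form $\operatorname{diag}(I_t,X_t)$. Hence $X_k$ has no columns, $X_0=\widehat Q$, and

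$$
X_{t-1}=H_t\begin{bmatrix}1&0\\0&X_t\end{bmatrix}+F_t,\qquad t=k,\dots,1. \tag{3.2}
$$

The matrices $E_t$ and $F_t$ hold the rounding errors of one step. By Lemma 2.1, each of their columns has norm at most $\delta_t$ times that of the column being transformed.

Let $\widehat Q_i$ and $\widehat R_i$ be the columns of $\widehat Q$ and the rows of $\widehat R$ belonging to stage $i$, so that $\widehat Q\widehat R=\sum_i\widehat Q_i\widehat R_i$. The computed trailing submatrices are $\widehat A^i=B_{K^{i-1}}$ for $i=1,\dots,p+1$. Finally, let $S_t$ consist of rows $t+1,\dots,k$ of $\widehat R$.

**Lemma 3.1** (residual recurrence). *The computed factors satisfy*

$$
\|A-\widehat Q\widehat R\|_F\le\|\widehat A^{p+1}\|_F+\sum_{t=1}^k\big(\|E_t\|_F+\|F_tS_{t-1}\|_F\big). \tag{3.3}
$$

*Proof.* Multiply (3.1) on the left by $H_t$, multiply (3.2) on the right by $S_{t-1}$, and subtract. The row $r_t^T$ cancels, leaving

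$$
B_{t-1}-X_{t-1}S_{t-1}=H_t\begin{bmatrix}0\\ B_t-X_tS_t\end{bmatrix}-H_tE_t-F_tS_{t-1}.
$$

The matrix $B_t-X_tS_t$ equals $A-\widehat Q\widehat R$ for $t=0$ and $\widehat A^{p+1}$ for $t=k$. Since $H_t$ is orthogonal, taking norms and summing over $t$ gives (3.3). ∎

It remains to add up the local errors.

**Theorem 3.2** (Theorem 3.3 of [2], with computed trailing submatrices). *Under the assumptions of this section, with $c_i=\sqrt{k^i}\,k^i\delta^i$,*

$$
\Big\|A-\sum_{i=1}^p\widehat Q_i\widehat R_i\Big\|_F\le\|\widehat A^{p+1}\|_F+6g^2\sum_{i=1}^pc_i\|\widehat A^i\|_F. \tag{3.4}
$$

*If $\sum_ik^i\delta^i\le1/2$, then $6g^2\le17$.*

*Proof.* Step $t$ lengthens a column by a factor of at most $1+\delta_t$. All columns of the $X_t$ therefore have norm at most $g$. For the same reason, the array that holds $\widehat A^j$ at the start of stage $j$, and is then overwritten with rows of $\widehat R$ on top of $B_t$, never has Frobenius norm above $g\|\widehat A^j\|_F$. In particular,

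$$
\|B_t\|_F\le g\|\widehat A^j\|_F\quad(t\ge K^{j-1}),\qquad \|\widehat R_i\|_F\le g\|\widehat A^j\|_F\quad(i\ge j). \tag{3.5}
$$

Let $t$ be in stage $j$. In the product $F_tS_{t-1}$, the rows from $\widehat R_i$ meet at most $k^i$ columns of $F_t$, each of norm at most $g\delta^j$. Hence

$$
\|E_t\|_F\le g\delta^j\|\widehat A^j\|_F,\qquad \|F_tS_{t-1}\|_F\le g\delta^j\sum_{i\ge j}\sqrt{k^i}\,\|\widehat R_i\|_F.
$$

With $\theta_i=c_i\|\widehat A^i\|_F$, the sum in (3.3) is thus at most

$$
g\sum_j\theta_j+g\sum_{1\le j\le i\le p}k^j\delta^j\sqrt{k^i}\,\|\widehat R_i\|_F. \tag{3.6}
$$

For $j\le i$, (3.5) gives $\|\widehat R_i\|_F\le g\|\widehat A^j\|_F^{2/3}\|\widehat A^i\|_F^{1/3}$, and we have $\delta^j/\delta^i\le u^j/u^i\le2^{j-i}$. By the arithmetic–geometric mean inequality,

$$
k^j\delta^j\sqrt{k^i}\,\|\widehat R_i\|_F\le g\,(\delta^j/\delta^i)^{1/3}\,\theta_j^{2/3}\theta_i^{1/3}\le g\,2^{(j-i)/3}\,\frac{2\theta_j+\theta_i}{3}. \tag{3.7}
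$$

Since $\sum_{l\ge0}2^{-l/3}<5$, the quantity (3.6) is at most $(g+5g^2)\sum_i\theta_i$, which proves (3.4). The last claim follows from $g\le\exp(\sum_ik^i\delta^i)$. ∎

The computed matrices $\widehat A^i$ are the ones that the algorithms of [2] monitor. The statement (1.1), however, is written with their unhatted counterparts, in which the same transformations are applied to $A$ exactly. To define these, let $C_0=A$, and obtain $C_t$ from $H_tC_{t-1}$ by deleting the first row and setting the first $t$ columns to zero. Then $A^i=C_{K^{i-1}}$. Keeping those columns would only increase the bound below.

**Corollary 3.3** (Theorem 3.3 of [2], with exact trailing submatrices). *Under the same assumptions, with $\sigma=\sum_ic_i$,*

$$
\Big\|A-\sum_{i=1}^p\widehat Q_i\widehat R_i\Big\|_F\le\|A^{p+1}\|_F+7g^2(1+g\sigma)\sum_{i=1}^pc_i\|A^i\|_F. \tag{3.8}
$$

*If $\sigma\le1/2$, then $7g^2(1+g\sigma)\le35$.*

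*Proof.* Let $\Delta_t=\|B_t-C_t\|_F$ and $\Theta=\sum_ic_i\|A^i\|_F$. By (3.1),

$$
\Delta_t\le\Delta_{t-1}+\|E_t\|_F\le(1+\delta_t)\Delta_{t-1}+\delta_t\|C_{t-1}\|_F.
$$

As $\Delta_0=0$ and $\|C_t\|_F$ is nonincreasing, $\Delta_t\le g\sum_ik^i\delta^i\|A^i\|_F\le g\Theta$. Substituting $\|\widehat A^i\|_F\le\|A^i\|_F+g\Theta$ in (3.4) gives (3.8). The last claim follows from $g\le e^\sigma$. ∎

Because $N\gamma_a\le\gamma_{Na}$ for $N\ge1$, any fixed multiple of $c_i$ is bounded by $\sqrt{k^i}\,\tilde\gamma^i_{mk^i}$. The factors $g$ and $1+g\sigma$ tend to $1$ with the roundoffs, so they contribute only the higher-order terms that [2] neglects. Thus (3.8) proves (1.1) in the sense in which it is stated there, and for $\sigma\le1/2$ it proves (1.1) with nothing neglected.

**Remark.** This section uses the arithmetic only through (2.3), so it covers any implementation of the transformations satisfying (2.3) with $\delta=\tilde\gamma_m$. If one assumes only $u^i\le u^{i+1}$, the factor $2^{(j-i)/3}$ in (3.7) becomes $1$, and the constants $6$ and $7$ in (3.4) and (3.8) become $p+1$ and $p+2$. Inequality (3.7) takes the place of the simplification $\sum_{j\le i}\tilde\gamma^j_{mk^j}=\tilde\gamma^i_{mk^i}$ in [2], which presumes that $\sum_{j<i}k^ju^j$ is at most a modest multiple of $k^iu^i$. No relation between the stage lengths is needed here.

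## 4. A sharper bound for a common summation order

The factors $\sqrt{k^i}$ arise because the columns of $F_t$ were estimated separately. They disappear if, when a transformation is applied to a matrix, the inner products in (2.2) are parenthesized in the same way for every column. We call this a *common summation order*. The argument bounds the error of a sum by its partial sums, as in [4, section 4.2], but treats all columns at once.

**Lemma 4.1** (Lemma 2.1 for matrices). *There is an absolute constant $\kappa\ge23$ with the following property. If $\kappa mu\le1/2$ and $H$ is applied to a matrix $Y$ as in Lemma 2.1, with a common summation order, then the computed result $\widehat Z$ satisfies*

$$
\|\widehat Z-HY\|_F\le\kappa mu\|Y\|_2.
$$

*This also holds if $x$ is a column of $Y$ and its image is set to $\widehat\beta e_1$.*

*Proof.* All implied constants are absolute, and we use only $(3m+20)u\le1/2$. Since $Y$ has at most $m$ rows, its rounded version $\widetilde Y$ satisfies $\|\widetilde Y-Y\|_F\le\sqrt m\,u\|Y\|_2$. This settles the case $H=I$.

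Otherwise, the computed value $\widehat w^T$ of $\widehat v^T\widetilde Y$ results from $d$ scalings and $d-1$ additions of whole rows. In exact arithmetic, each operation would produce $s^T\widetilde Y$, where $s$ is $\widehat v$ with some entries set to zero. Such a row has norm at most $\mu=\|\widehat v\|_2\|\widetilde Y\|_2$.

Let $\rho$ be the largest norm of the error in any of these rows. Each operation commits a rounding error of norm at most $u(\mu+\rho)/(1-u)$, and the error in any row is a sum of at most $2m-1$ such errors. Hence $(1-u)\rho\le(2m-1)u(\mu+\rho)$, so $\rho\le\gamma_{2m}\mu$. Together with (2.4), this gives

$$
\|\widehat w-Y^Tv\|_2=O(mu)\|v\|_2\|Y\|_2.
$$

By (2.4) again, the computed update $\widehat U$ has entries $\tau v_l\widehat w_j\langle3m+20\rangle$. Using $\tau\|v\|_2^2=2$, we obtain

$$
\|\widehat U-\tau vv^TY\|_F\le\tau\|v\|_2\big(\gamma_{3m+20}\|\widehat w\|_2+\|\widehat w-Y^Tv\|_2\big)=O(mu)\|Y\|_2.
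$$

The final subtraction adds at most $u\|\widetilde Y-\widehat U\|_F=O(\sqrt m\,u)\|Y\|_2$. A column set to $\widehat\beta e_1$ has error at most $\delta\|x\|_2\le\delta\|Y\|_2$ by Lemma 2.1. ∎

**Theorem 4.2** (Theorem 3.2 with spectral norms). *In the setting of section 3, suppose that every application of a transformation in (3.1) and (3.2) uses a common summation order, and that $\kappa m\sum_ik^iu^i\le1/2$. Then*

$$
\Big\|A-\sum_{i=1}^p\widehat Q_i\widehat R_i\Big\|_F\le\|\widehat A^{p+1}\|_F+5\kappa\sum_{i=1}^pmk^iu^i\|\widehat A^i\|_2.
$$

*Proof.* By Lemma 4.1, a step in stage $j$ increases the spectral norm of the array being overwritten by a factor of at most $1+\kappa mu^j$. The product of these factors over all $k$ steps is at most $\sqrt e$. Thus, for $t$ in stage $j$,

$$
\|\operatorname{diag}(1,X_t)\|_2\le\sqrt e,\qquad \|B_{t-1}\|_2\le\sqrt e\,\|\widehat A^j\|_2,\qquad \|S_{t-1}\|_2\le\sqrt e\,\|\widehat A^j\|_2.
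$$

Lemma 4.1 and $\|F_tS_{t-1}\|_F\le\|F_t\|_F\|S_{t-1}\|_2$ now bound term $t$ of (3.3) by $(\sqrt e+e)\kappa mu^j\|\widehat A^j\|_2$. Summing over $t$ and using $\sqrt e+e<5$ completes the proof. ∎

## 5. Conclusions and future work

The error bound of [2] follows from the estimate for one Householder transformation and one identity for the residual. That identity also explains why low precision is harmless: both errors of step $t$ enter the residual weighted only by the part of the matrix that was still unreduced at that step. With a common summation order and small roundoffs, the same identity gives rounding terms with spectral norms and no square-root factors.

Like the analysis in [2], ours treats transformations applied one at a time and excludes overflow and underflow. Blocked updates would require their own local error bounds, which we have not derived. It also remains to test whether the precision switching criterion of [2] can be relaxed in practice, as Theorem 4.2 suggests.
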